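\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exam}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\nx}{\mathsf X}
\newcommand{\y}{\mathsf Y}
\newcommand{\f}[1]{\mathtt{#1}}

\title{Common Knowledge and the Continuum Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In topological epistemic logic, common knowledge corresponds to the meet of the agents' topologies and distributed knowledge to their join. We add joins to polytopological $\sf PDL$, with individual agents interpreted by the Cantor derivative. When joins may be applied to the common knowledge of groups, we show that there is a propositional formula which is valid on all polytopological spaces if and only if the continuum hypothesis holds. Moreover, every $\Sigma^1_3$ sentence, such as `$0^\#$ exists', is equivalent to the satisfiability of some formula. When joins are applied only to individual agents, satisfiability is absolute, but it is $\Sigma^1_2$-complete.
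\end{abstract}

\section{Introduction}

McKinsey and Tarski~\cite{MT} proposed two spatial readings of the modal diamond, as closure and as Cantor derivative. Over the class of all spaces these yield the logics $\sf S4$ and $\sf wK4$~\cite{Esakia}, which remain decidable even when arbitrary fixed points are added~\cite{Mu}. If there are several agents, each with her own topology, then notions of group knowledge are supplied by the lattice of topologies. The meet models common knowledge~\cite{vBS}. The join models distributed knowledge~\cite{BBF}, and decidable logics for its interior operator are known~\cite{BGG}.

Di\'eguez and Fern\'andez-Duque~\cite{DF} introduced a polytopological $\sf PDL$ in which common knowledge is definable. They proved it decidable over closure spaces and over $T_D$ derivative spaces, and found that the Cantor derivative allows two agents to define a bijection, so that the finite model property fails. They conclude by asking what becomes of these properties when joins are added.

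In this paper we answer their question for the derivative semantics over arbitrary spaces. If we may only join the topologies of individual agents, satisfiability is $\Sigma^1_2$-complete and the logic is Kripke incomplete. If we may also ask what several groups would know by pooling their respective common knowledge, then the set of valid formulas depends on the universe of sets. Our main result is that, in this language, \emph{there is a formula which is valid on all polytopological spaces if and only if the continuum hypothesis \textup{($\sf CH$)} holds}. We also translate every $\Sigma^1_3$ sentence into an equivalent satisfiability statement, so that one formula is satisfiable exactly when $0^\#$ exists. Under $V=L$, the set of valid formulas is not definable in second-order arithmetic. A fixed finite number of agents suffices for these results.

The closest relational result is due to Harel~\cite{Harel}: satisfiability for deterministic $\sf PDL$ with intersection is $\Sigma^1_1$-complete. That problem is undecidable, but it is absolute. Set theory is known to enter modal logic by two other routes. One is quantification over valuations, as in Thomason's reduction of second-order logic to frame consequence~\cite{Thomason}. The other is a restriction to special spaces, as in the work of Blass on provability logic over ordinals~\cite{Blass}, or the characterisation of measurable cardinals by the modal logics of normal spaces~\cite{BBLM}. We use neither, since we only ask whether a formula holds at some point, under some valuation, in some space.

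Our starting point is the formula $\f{Two}$ of~\cite{DF}, which forces a topology to be a partition into pairs. We extend it so as to attach real numbers to the points of a model and make them vary continuously. A join of meets can then describe closure in a product of sequential fans, whose sensitivity to set theory is familiar to topologists~\cite{Gruenhage,Fans}. The link with $\sf CH$ comes from a covering theorem of Sierpi\'nski and Kuratowski~\cite{Sierpinski,Kuratowski}.

\paragraph{Layout} Section~\ref{secSpaces} describes the spaces we need, and Section~\ref{secSyntax} the language. Section~\ref{secAbs} establishes two limits on what formulas can say about the universe of sets. In Section~\ref{secWF} we embed well-foundedness and determine the complexity of joins of individual agents. In Section~\ref{secFans} we embed products of fans, and in Section~\ref{secInd} we deduce the independence results. We close with some open questions.

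\section{Polytopological spaces}\label{secSpaces}

We work in $\sf ZFC$. A \emph{real} is a subset of $\N$, and $\R$ is the set of reals. The classes $\Sigma^1_n$ and $\Pi^1_n$ are lightface; see~\cite{Moschovakis} for their normal forms and~\cite{Jech} for general set theory. Neighbourhoods are always open. The \emph{Cantor derivative} $d(Y)$ of a set $Y$ consists of those $x$ all of whose neighbourhoods meet $Y\setminus\{x\}$.

\begin{definition}
Fix a countably infinite set $\mathbb A$ of agents. A \emph{polytopological space} is a non-empty set $X$ with a topology $\T_a$ for each $a\in\mathbb A$. Members of $\T_a$ are \emph{$a$-open}, and $d_a$ is the derivative of $\T_a$. A \emph{group} is a finite, non-empty $G\subseteq\mathbb A$. A set is \emph{$G$-open} if it belongs to the \emph{meet} $\T_G=\bigcap_{a\in G}\T_a$. The \emph{join} of a family of topologies is the topology generated by their union.
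\end{definition}

\begin{exam}[monadic spaces]
Given a partition of $X$, whose blocks we call \emph{cells}, the unions of cells form a topology. Such topologies are \emph{monadic}. Here $x\in d(Y)$ iff $Y$ contains another point of the cell of $x$.
\end{exam}

\begin{exam}[fan topologies]
A \emph{fan} is a set with a distinguished \emph{centre}, in which every other point is assigned a \emph{height} in $\N$. Its \emph{$k$-th tail} consists of the centre and the points of height at least $k$. A partition of $X$ into fans determines a \emph{fan topology}, where a set is open iff it contains a tail of each fan that it meets. Thus all tails are open, and every neighbourhood of a point contains the centre of its fan.
\end{exam}

The following property will mediate between logic and set theory.

\begin{definition}
Let $n\geq1$ and $P\subseteq(\R\times\N)^{n+1}$. A function $f\colon\R\to\N$ \emph{bounds} $P$ if for every $(v_i,k_i)_{i\leq n}\in P$ there is $i\leq n$ with $k_i<f(v_i)$. If no function bounds $P$, then $P$ is \emph{unbounded}.
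\end{definition}

No definability is required of $f$. In the terminology of~\cite{Fans}, $P$ is unbounded when it accumulates at the apex of the $(n+1)$-th power of the sequential fan with continuum many spines.

\section{Syntax and Semantics}\label{secSyntax}

The language $\mathcal L^*_\cap$ adds one program constructor to the language $\mathcal L^*$ of~\cite{DF}:
\[
\varphi,\psi::=p\mid\neg\varphi\mid\varphi\wedge\psi\mid\dia\alpha\varphi,
\qquad
\alpha,\beta::=a\mid\alpha;\beta\mid\alpha\cup\beta\mid\alpha^*\mid\alpha\cap\beta .
\]
A \emph{model} $\M$ is a polytopological space with a valuation $\val\cdot$ of the propositional variables. It is convenient to give the semantics in terms of $[\alpha]=\neg\dia\alpha\neg$. We set $\val{[\alpha]\varphi}=\Box_\alpha\val\varphi$, where
\begin{itemize}[itemsep=0pt]
\item $\Box_aY=X\setminus d_a(X\setminus Y)$;
\item $\Box_{\alpha;\beta}Y=\Box_\alpha\Box_\beta Y$ and $\Box_{\alpha\cup\beta}Y=\Box_\alpha Y\cap\Box_\beta Y$;
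\item $\Box_{\alpha^*}Y$ is the largest $Z\subseteq Y$ such that $Z\subseteq\Box_\alpha Z$;
\item $x\in\Box_{\alpha\cap\beta}Y$ iff $x\in\Box_\alpha U\cap\Box_\beta V$ for some $U,V$ with $U\cap V\subseteq Y$.
\end{itemize}
The first three items are dual to the clauses of~\cite{DF}, and the last is the monotone form of pointwise intersection of neighbourhoods~\cite{VK}. By induction, each $\Box_\alpha$ is monotone and $\Box_\alpha X=X$. We write $\M\models\varphi$ if $\val\varphi=X$. Satisfiability and validity always refer to the class of all models.

The program $a\cap b$ denotes the derivative of the join of $\T_a$ and $\T_b$, while $a^*\cap b^*$ denotes its closure. These are the two variants of distributed knowledge suggested in~\cite{DF}. Identifying a group with the union of its members, common knowledge $C_G=[G^*]$ is the interior operator of $\T_G$; we write $\hat C_G$ for its dual. For $m\geq2$, put
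\[
[G_1|\cdots|G_m]\varphi:=[G_1^*\cap\dots\cap G_m^*]\varphi,
\]
with dual $\dia{G_1|\cdots|G_m}$, omitting braces around singletons. Thus $\dia{G_1|\cdots|G_m}\varphi$ holds at $x$ iff $U_1\cap\dots\cap U_m$ meets $\val\varphi$ whenever each $U_i$ is a $G_i$-open neighbourhood of $x$.

\begin{definition}
A formula is \emph{epistemic} if its only modalities are $[a]$, $C_G$, $[G_1|\cdots|G_m]$ and their duals. It is \emph{flat} if $\cap$ is only used to form programs $a_1\cap\dots\cap a_m$ and $a_1^*\cap\dots\cap a_m^*$, where the $a_i$ are agents.
\end{definition}

All formulas that we construct will be epistemic. As in~\cite{DF}, common knowledge lets us impose axioms globally. In a formula $\varphi\wedge C\psi$, the omitted subscript is the group of all agents occurring in $\varphi$ or $\psi$.

\begin{lemma}\label{lemRestrict}
Let $\varphi,\psi$ be epistemic formulas with agents in $G$. Restricting a model to a non-empty $G$-open set does not change the truth value of $\varphi$ at its points. Consequently, any model satisfying $\varphi\wedge C_G\psi$ has a submodel which validates $\psi$ and satisfies $\varphi$.
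\end{lemma}

\begin{proof}
If $X'$ is $G$-open and $G'\subseteq G$, the $G'$-open sets of the submodel on $X'$ are the $G'$-open subsets of $X'$. At points of $X'$, each modality can be evaluated using only these neighbourhoods, so the first claim follows by induction. For the second, take $X'=\val{C_G\psi}$.
\end{proof}

\section{Absoluteness Results}\label{secAbs}

We begin with two upper bounds, which will show that our later results are sharp in several respects.

\begin{theorem}\label{thmUpper}
Every satisfiable flat formula has a countable model whose topologies have countable bases. Satisfiability of flat formulas is $\Sigma^1_2$.
\end{theorem}

\begin{proof}
Since $a_1^*\cap\dots\cap a_m^*$ and $(a_1\cap\dots\cap a_m)^*$ denote the same operator, we may assume that programs are built by composition, union and iteration from \emph{basic} programs $a_1\cap\dots\cap a_m$, where $m\geq1$. Write $\Diamond_\alpha$ for the dual of $\Box_\alpha$, so that $\Diamond_{\alpha^*}Y$ is the least $Z$ with $Y\cup\Diamond_\alpha Z\subseteq Z$.

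Given $\M$, take a countable elementary substructure $H$ of a sufficiently large $H(\theta)$ with $\M\in H$. Let $\M'$ have domain $X\cap H$, the restricted valuation, and for each $a$ the topology with base $\{U\cap H:U\in\T_a\cap H\}$. We claim that
\[
\Diamond'_\alpha(Y\cap H)=(\Diamond_\alpha Y)\cap H\qquad\text{for all $Y\subseteq X$ with $Y\in H$.}
\]
Let $\alpha$ be basic and $x\in X\cap H$. If $x\notin\Diamond_\alpha Y$, then neighbourhoods witnessing this can be found in $H$. If $x\in\Diamond_\alpha Y$, then the intersection of any relevant neighbourhoods from $H$ contains a point of $Y\setminus\{x\}$, and hence such a point in $H$. The cases of composition and union are immediate, as $H$ is closed under each $\Diamond_\beta$.

For $\alpha^*$, let $Z=\Diamond'_{\alpha^*}(Y\cap H)$. By the induction hypothesis, $(\Diamond_{\alpha^*}Y)\cap H$ is closed under $\Diamond'_\alpha$, so it contains $Z$. Conversely, $\Diamond_{\alpha^*}Y$ is the union of the sets $Y_\xi=Y\cup\Diamond_\alpha Y_{<\xi}$, where $Y_{<\xi}=\bigcup_{\eta<\xi}Y_\eta$. The stage at which a point of $H$ first appears belongs to $H$. So if $\xi\in H$ and $Y_\eta\cap H\subseteq Z$ for all $\eta\in\xi\cap H$, then $Y_{<\xi}\cap H\subseteq Z$, and
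\[
Y_\xi\cap H=(Y\cap H)\cup\Diamond'_\alpha(Y_{<\xi}\cap H)\subseteq Z .
\]
Induction on $\xi\in H$ now gives the claim. It follows that $\val\varphi'=\val\varphi\cap H$ for flat $\varphi$, and this set is non-empty if $\val\varphi$ is.

A countable model with countable bases is coded by a real. The relation $x\in\Diamond_\alpha Y$ is $\Pi^1_1$ in $x$, $Y$ and the code, uniformly in $\alpha$. Indeed, it is arithmetical for basic programs, unions are clear, and
\begin{align*}
x\in\Diamond_{\alpha;\beta}Y&\iff\forall Z\,(\Diamond_\beta Y\subseteq Z\to x\in\Diamond_\alpha Z),\\
x\in\Diamond_{\alpha^*}Y&\iff\forall Z\,(Y\cup\Diamond_\alpha Z\subseteq Z\to x\in Z),
\end{align*}
where the antecedents are $\Sigma^1_1$. A formula is satisfiable iff there are a code and sets for its subformulas which obey the semantic clauses and make it true somewhere. The clauses amount to a conjunction of $\Pi^1_1$ and $\Sigma^1_1$ conditions, so this is $\Sigma^1_2$.
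\end{proof}

By Shoenfield's theorem, the satisfiability of a flat formula is therefore unaffected by forcing. For the full language, a weaker statement survives. Its proof adapts the measure argument used to show that random reals preserve non-separation of closed sets~\cite{DTW}.

\begin{theorem}\label{thmRandom}
A satisfiable formula of $\mathcal L^*_\cap$ remains satisfiable after forcing with a measure algebra.
\end{theorem}

\begin{proof}
Let $\mu$ be the strictly positive probability measure of the algebra, and write $\|\cdot\|$ for Boolean values. Given $\M$, let $\M'$ be the model in the extension with the same points and valuation, and with each $\T_a$ as a base. It suffices to show that $\Box'_\alpha Y=\Box_\alpha Y$ for all $Y\subseteq X$ in the ground model. The inclusion $\Box_\alpha Y\subseteq\Box'_\alpha Y$ follows by induction, since the witnessing sets from the ground model still serve.

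For a name $\dot Y$ for a subset of $X$ and $0\leq r<1$, put $\dot Y_r=\{x:\mu\|x\in\dot Y\|>r\}$. We prove by induction on $\alpha$ that
\[
(\Box'_\alpha\dot Y)_r\subseteq\Box_\alpha(\dot Y_r)\qquad\text{for all $\dot Y$ and $r$.}
\]
Taking $\dot Y=\check Y$ and $r=0$ then gives the other inclusion.

The value $\|x\in\Box'_a\dot Y\|$ is the directed supremum of the values $\|U\setminus\{x\}\subseteq\dot Y\|$, for $x\in U\in\T_a$. If its measure exceeds $r$, so does that of one of these values, and then $U\setminus\{x\}\subseteq\dot Y_r$. Composition and union follow from the induction hypothesis and monotonicity. If $\dot Z$ names $\Box'_{\alpha^*}\dot Y$, then
$\dot Z_r\subseteq\dot Y_r\cap(\Box'_\alpha\dot Z)_r\subseteq\dot Y_r\cap\Box_\alpha(\dot Z_r)$,
whence $\dot Z_r\subseteq\Box_{\alpha^*}(\dot Y_r)$.

Finally, let $e=\|x\in\Box'_{\alpha\cap\beta}\dot Y\|$ and suppose that $\mu(e)-2\eta>r$, where $\eta>0$. Choose names $\dot U,\dot V$ such that $x\in\Box'_\alpha\dot U\cap\Box'_\beta\dot V$ has value $1$ and $e\leq\|\dot U\cap\dot V\subseteq\dot Y\|$; outside $e$, both can be taken to be $X$. By the induction hypothesis, $x\in\Box_\alpha(\dot U_{1-\eta})\cap\Box_\beta(\dot V_{1-\eta})$. By the choice of $\eta$, $\dot U_{1-\eta}\cap\dot V_{1-\eta}\subseteq\dot Y_r$, as needed.
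\end{proof}

\section{Embedding well-foundedness}\label{secWF}

In this section we use flat formulas to divide a model into grids, to write reals on each grid, and to assert a $\Pi^1_1$ property of these reals.

The points of a grid will hold the registers of a machine. Our machines have $N$ integer registers and finitely many reals as oracles. An instruction may add $\pm1$ to a register, branch on whether a register is non-negative, branch on whether the content of register $N$ belongs to a given oracle, accept, or reject. Fix $N\geq3$ so large that these machines simulate all oracle Turing machines with two integer inputs. The inputs are held in registers $1$ and $2$, and a machine begins by clearing the others.

Fix $N$ propositional variables. A \emph{colour} is an element $c\in\{0,1\}^N$, identified with the corresponding conjunction of literals, and $c^i$ is the result of flipping its $i$-th bit. Define
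\[
\f{Disc}_a(\varphi):=\varphi\to[a]\neg\varphi,
\qquad
\f{Cell}_a:=\bigwedge_c\Big(\f{Disc}_a(c)\wedge(\neg c\to\dia ac)\Big).
\]
The first formula says that if the current point satisfies $\varphi$, then it is the only such point in some $a$-neighbourhood. The second is a many-coloured version of $\f{Two}_a$, and the next lemma extends~\cite[Lemma 5.2]{DF}.

\begin{lemma}\label{lemCell}
If $\f{Cell}_a$ holds throughout an $a$-open set $O$, then $\T_a$ is monadic on $O$ and each cell has exactly one point of each colour.
\end{lemma}

\begin{proof}
Every non-empty open subset of $O$ contains all colours. Given $x\in O$, take a neighbourhood $U\subseteq O$ in which $x$ is the only point of its colour, so that every non-empty open subset of $U$ contains $x$. For each remaining colour in turn, pick a point of that colour in $U$, and shrink $U$ to a neighbourhood of it with no other point of that colour. The resulting set contains $x$ and exactly one point of each colour. It is therefore a minimal non-empty open set, and such sets partition $O$.
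\end{proof}

Let $E$ be a group with one agent $e_\varepsilon$ for each $\varepsilon\in\{0,1\}^N$. Take variables $\f{pos}_1,\dots,\f{pos}_N$ and \emph{label variables} $p_1,\dots,p_m$, and put
\begin{align*}
\nx_i\varphi&:=\bigvee_c\big(c\wedge\dia{e_c}(c^i\wedge\varphi)\big),&
\f{zero}_i&:=\f{pos}_i\wedge\neg\y_i\f{pos}_i,\\
\y_i\varphi&:=\bigvee_c\big(c\wedge\dia{e_{c^i}}(c^i\wedge\varphi)\big),&
\f{origin}&:=\bigwedge_i\f{zero}_i.
\end{align*}
Let $\f{Grid}$ be the conjunction of all instances of the following:
\begin{enumerate}[label=(G\arabic*),itemsep=0pt,leftmargin=*]
\item $\f{Cell}_{e_\varepsilon}$;
\item $c\to\dia{e_\varepsilon|e_{\varepsilon'}}c^i$, where $\varepsilon_i=\varepsilon'_i$;
\item $\f{pos}_i\to\nx_i\f{pos}_i$, and $\f{pos}_i\leftrightarrow\nx_j\f{pos}_i$ for $j\neq i$;
\item $\hat C_E\,\f{origin}$;
\item $p_j\to\f{pos}_N$, and $p_j\leftrightarrow\nx_ip_j$ for $i<N$.
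\end{enumerate}
Given $\vec r\in\R^m$, the \emph{standard grid} for $\vec r$ is the following model of $\f{Grid}$ on $\Z^N$. The $e_\varepsilon$-cells are the cubes $\prod_i\{2k_i+\varepsilon_i,2k_i+\varepsilon_i+1\}$, for $\vec k\in\Z^N$. The colour of $\vec n$ is its vector of parities, $\f{pos}_i$ holds iff $n_i\geq0$, and $p_j$ holds iff $n_N\in r_j$.

Now let $\M$ be any model of $\f{Grid}$ and let $x$ have colour $c$. By (G1) and (G2), the point of colour $c^i$ in the $e_\varepsilon$-cell of $x$ depends only on $x$, $i$ and $\varepsilon_i$. We denote it by $S_{i,\varepsilon_i}(x)$ and set $s_i(x)=S_{i,c_i}(x)$.

\begin{lemma}\label{lemGrid}
The maps $s_1,\dots,s_N$ are commuting permutations, and the $E$-open sets are the unions of their orbits. Each orbit has a unique point $o$ satisfying $\f{origin}$, and $\vec n\mapsto s_1^{n_1}\cdots s_N^{n_N}(o)$ is a bijection from $\Z^N$ onto the orbit. The point with coordinates $\vec n$ satisfies $\f{pos}_i$ iff $n_i\geq0$.
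\end{lemma}

\begin{proof}
Each $S_{i,\delta}$ is an involution which flips the $i$-th bit of the colour. Hence $s_i$ is a permutation, with $s_i^{-1}(x)=S_{i,1-c_i}(x)$ for $x$ of colour $c$. For $i\neq j$, both $s_is_j(x)$ and $s_js_i(x)$ are the point of colour $(c^i)^j$ in the $e_c$-cell of $x$. Any two points of a cell are linked by flipping one bit at a time, while $x$ and $s_i(x)$ always share a cell. This gives the description of the $E$-open sets.

Note that $\nx_i\varphi$ and $\y_i\varphi$ hold at $x$ iff $\varphi$ holds at $s_i(x)$ and $s_i^{-1}(x)$, respectively. By (G4), each orbit contains an origin $o$. By (G3), $s_1^{n_1}\cdots s_N^{n_N}(o)$ satisfies $\f{pos}_i$ iff $n_i\geq0$. It is thus an origin only when $\vec n=\vec0$, which yields both uniqueness and injectivity.
\end{proof}

For a label variable $p$, the \emph{$p$-label} of $x$ is the real
\[
p(x)=\{j\in\N:s_N^j(x)\in\val p\}.
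\]
By (G5), in the orbit with origin $o$, the point $\vec n$ satisfies $p$ iff $n_N\in p(o)$.

\begin{lemma}\label{lemRun}
Let $R(n_1,n_2,\vec r)$ be decided by a machine which halts for all inputs and oracles. One can compute a flat epistemic formula $\f{Run}_R$, using only agents in $E$, and a fresh variable $q$ with the following properties. In any model of $\f{Grid}\wedge\f{Run}_R$, the point $\vec n$ of the orbit with origin $o$ satisfies $q$ iff $R(n_1,n_2,\vec p(o))$. Moreover, any model of $\f{Grid}$ validates $\f{Run}_R$ under some valuation of the fresh variables.
\end{lemma}

\begin{proof}
Take a fresh variable $q_I$ for each instruction $I$, and let $q$ be that of the initial instruction. If $I$ adds $1$ to register $i$ and passes to $J$, include the conjunct $q_I\leftrightarrow\nx_iq_J$; for subtraction, use $\y_i$. If $I$ branches to $J$ or $K$, include $q_I\leftrightarrow((\tau\wedge q_J)\vee(\neg\tau\wedge q_K))$, where $\tau$ is the appropriate $\f{pos}_i$ or $p_j$. Include $q_I$ if $I$ accepts and $\neg q_I$ if it rejects. The first property follows by backward induction along a halting run. For the second, let $q_I$ hold at $\vec n$ iff the run from $I$ with registers $\vec n$ and oracles $\vec p(o)$ accepts.
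\end{proof}

So far, the constructions could have been carried out on Kripke frames. The next lemma exploits the fact that topological common knowledge may need transfinitely many iterations~\cite{vBS}. The meet used in its proof is a variant of the Arhangel'ski\u\i--Franklin space~\cite{AF}.

\begin{lemma}\label{lemWF}
Given an index for a $\Pi^1_1$ set $Q\subseteq\R^m$, one can compute flat epistemic formulas $\f{Ax}_Q$ and $\chi_Q$, with $2^N+3$ agents and with $\f{Grid}$ a conjunct of $\f{Ax}_Q$, such that:
\begin{enumerate}[itemsep=0pt]
\item If $\M\models\f{Ax}_Q$ and $x$ satisfies $\chi_Q$, then $\vec p(x)\in Q$.
\item For every $\vec r\in\R^m$, the standard grid for $\vec r$ expands to a model $\M_{\vec r}\models\f{Ax}_Q$. If $\vec r\in Q$, then $\vec0$ satisfies $\chi_Q$ in $\M_{\vec r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the elements of $\N^{<\omega}$ \emph{nodes}, and identify them computably with the integers so that the root is $0$. There are trees $T^{\vec r}$ of nodes, uniformly decidable from $\vec r$, such that $\vec r\in Q$ iff $T^{\vec r}$ has no infinite branch. A node $t$ is \emph{good} for $\vec r$ if no $t'\in T^{\vec r}$ of the same length satisfies $t'\leq t$ pointwise. This is decidable from $\vec r$.

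A node $t$ and its children form a fan $F_t$ with centre $t$, where $t^\frown k$ has height $k$. For $\delta\in\{0,1\}$, the \emph{$\delta$-fans} are the $F_t$ with $|t|\equiv\delta\pmod 2$, together with the one-point fan $\{0\}$ when $\delta=1$. They partition the nodes. Let $(B^\delta_j)_{j\in\Z}$ computably enumerate their tails. Lemma~\ref{lemRun} provides variables $\f{good}$, $\f{cen}_\delta$ and $\f{in}_\delta$ expressing, respectively, that $n_1$ is good, that $n_1$ is the centre of a $\delta$-fan, and that $n_1\in B^\delta_{n_2}$.

Let $\f{Inv}_a(i):=\bigwedge_{c,\varepsilon}(c\to\dia{a|e_\varepsilon}c^i)$. This formula is valid in a model of $\f{Grid}$ iff all $a$-open sets are closed under $s_i$ and $s_i^{-1}$. Take new agents $l,a_0,a_1$. Let $\f{Ax}_Q$ be the conjunction of $\f{Grid}$, the formulas $\f{Run}_R$ just used, and the following, for $\delta\in\{0,1\}$:
\begin{enumerate}[label=(W\arabic*),itemsep=0pt,leftmargin=*]
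\item $\f{Inv}_l(1)$ and $\f{Disc}_l(\f{zero}_1)$;
\item $\f{Inv}_{a_\delta}(i)$ for $i\geq2$;
\item $\dia{a_\delta|l}\f{cen}_\delta$ and $\f{Disc}_{a_\delta}\big(\f{cen}_\delta\wedge\bigwedge_{i\geq2}\f{zero}_i\big)$;
\item $\f{in}_\delta\to[a_\delta|l]\f{in}_\delta$.
\end{enumerate}
Put $\chi_Q:=\f{origin}\wedge\hat C_{\{a_0,a_1\}}\f{good}$.

For the second item, let the $l$-cells be the lines parallel to the first axis. Let the $a_\delta$-open sets be the sets $V\times\Z^{N-1}$ with $V$ open in the fan topology of the $\delta$-fans. Then (W1) and (W2) are clear, (W3) holds because each fan is open and has a single centre which lies in all its non-empty open subsets, and (W4) holds because tails are open. Suppose that $\vec r\in Q$ and that $V\times\Z^{N-1}$ is an $\{a_0,a_1\}$-open neighbourhood of $\vec0$. Then $V$ contains the root and a child of each of its nodes, hence all initial segments of some $f\in\N^\N$. By K\"onig's lemma, only finitely many nodes of $T^{\vec r}$ lie pointwise below $f$. So some initial segment of $f$ is good, and $\vec0$ satisfies $\chi_Q$.

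For the first item, let $\M\models\f{Ax}_Q$, and call the orbits of $s_1$ \emph{lines}. Each line has exactly one point satisfying $\f{zero}_1$, so (W1) implies that $\T_l$ is monadic with the lines as its cells. Fix an origin $o$ and identify its orbit with $\Z^N$.

\smallskip\noindent\emph{Claim.} If $B$ is a tail of a $\delta$-fan with centre $t$, then there is $V$ with $t\in V\subseteq B$ such that $V\times\Z^{N-1}$ is $a_\delta$-open in $\M$.

\smallskip
By (W3), $(t,\vec0)$ has an $a_\delta$-neighbourhood $U$ in which no other point satisfies $\f{cen}_\delta\wedge\bigwedge_{i\geq2}\f{zero}_i$. Let $y\in U$. By (W3) again, $U$ contains a point on the line of $y$ satisfying $\f{cen}_\delta$. By (W2), we stay in $U$ if we set all coordinates of this point but the first to zero. The result must be $(t,\vec0)$, so $y$ lies in the orbit of $o$. Next, write $B=B^\delta_j$. By (W4), $(t,j,\vec0)$ has an $a_\delta$-neighbourhood $U'$ such that $(t',j,\vec0)\in U'$ implies $t'\in B$. By (W2), $U\cap U'$ has the form $V\times\Z^{N-1}$, with $t\in V\subseteq B$. This proves the claim.

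Suppose now that $T^{\vec p(o)}$ has an infinite branch $f$. For each node $t$, apply the claim to the $f(|t|)$-th tail of $F_t$ to obtain $V_t$. Let $W$ be the least set of nodes which contains the root and includes $V_t$ whenever it contains $t$. Each $t\in W$ other than the root lies both in $V_t$ and in $V_{t'}$, where $t'\in W$ is its parent. The root lies in $V_0$, and $\{0\}\times\Z^{N-1}$ is $a_1$-open by the claim. Hence $W\times\Z^{N-1}$ is open for both $a_0$ and $a_1$. Each node of $W$ lies pointwise above an initial segment of $f$ of the same length, so none is good. Thus $\chi_Q$ fails at $o$.
\end{proof}

\begin{theorem}\label{thmFlat}
Satisfiability of flat formulas is $\Sigma^1_2$-complete. Hardness holds already for flat epistemic formulas over a fixed finite set of agents.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thmUpper}. By Lemmas~\ref{lemRestrict} and~\ref{lemWF}, $\chi_Q\wedge C\f{Ax}_Q$ is satisfiable iff $Q\neq\varnothing$, and non-emptiness of $\Pi^1_1$ sets of reals is $\Sigma^1_2$-complete.
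\end{proof}

\begin{remark}[Kripke incompleteness]
Let every $T^{\vec r}$ consist of the root alone, so that $\chi_Q\wedge C\f{Ax}_Q$ is satisfiable. If $\T_{a_0}$ is closed under arbitrary intersections, the claim above makes $\{0\}\times\Z^{N-1}$ open for both $a_0$ and $a_1$. Since the root is not good, $\chi_Q$ then fails. So this formula has no model on an Alexandroff space, that is, on a space arising from a Kripke frame.
\end{remark}

\section{Embedding fans}\label{secFans}

We now leave the flat fragment in order to compare the labels of different grids, of which there may be uncountably many. The first step is to align the grids. We do so with a set of \emph{hubs}, which play a role similar to the spy points of hybrid logic~\cite{BS}. Take a variable $\f{hub}$ and new agents $b$ and $h_\varepsilon$, for $\varepsilon\in\{0,1\}^N$. Let $\f{Align}$ be the conjunction of all instances of the following:
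\begin{enumerate}[label=(A\arabic*),itemsep=0pt,leftmargin=*]
\item $c\to[b]c$;
\item $\f{Disc}_b(\f{hub})$ and $\neg\f{hub}\to\dia b\f{hub}$;
\item $\f{hub}\to([h_\varepsilon]\f{hub}\wedge\f{Cell}_{h_\varepsilon})$ and $\neg\f{hub}\to[h_\varepsilon]\bot$;
\item $\dia{\{b,h_\varepsilon\}|e_\varepsilon}c$.
\end{enumerate}

\begin{lemma}\label{lemAlign}
If $\M\models\f{Grid}\wedge\f{Align}$, then $\T_b$ is monadic. Writing $x\sim y$ when $x$ and $y$ share a $b$-cell, $x\sim y$ implies $s_i(x)\sim s_i(y)$ for all $i$.
\end{lemma}

\begin{proof}
By (A3), the set of hubs is $h_\varepsilon$-open and all other points are $h_\varepsilon$-isolated. By Lemma~\ref{lemCell}, the hubs are partitioned into $h_\varepsilon$-cells with one point of each colour. By (A1) and (A2), each hub $q$ has a monochromatic $b$-neighbourhood $U_q$ containing no other hub, and each non-empty $b$-open set contains a hub. Hence the sets $U_q$ are pairwise disjoint, and each non-empty $b$-open subset of $U_q$ contains $q$.

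We claim that each point $y$ belongs to all $b$-neighbourhoods of some hub. Otherwise, choose for each hub $q$ a $b$-neighbourhood $V_q$ omitting $y$. Fix $\varepsilon$, let $x\neq y$ lie in the $e_\varepsilon$-cell of $y$, and let $c$ be the colour of $x$. The set $\val c\cup\bigcup_qV_q$ is $b$-open, and it is $h_\varepsilon$-open because it contains all hubs. It contains $x$ but not $y$, contradicting the instance of (A4) for the colour of $y$.

It follows that the sets $U_q$ cover $X$ and, by disjointness, that $U_q$ is the least $b$-neighbourhood of $q$. So they are minimal non-empty open sets, and they are the cells of $\T_b$.

Now let $x\in U_q$, and let $W$ be the union of the sets $U_{q'}$ for $q'$ in the $h_\varepsilon$-cell of $q$. Then $W$ is $\{b,h_\varepsilon\}$-open, so by (A4) it contains the $e_\varepsilon$-cell of $x$. The point of any given colour in that cell thus lies in $U_{q'}$, where $q'$ is the hub of that colour in the $h_\varepsilon$-cell of $q$. This $q'$ does not depend on the choice of $x\in U_q$. As all points of $U_q$ have the same colour, $s_i$ maps them into a single $b$-cell.
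\end{proof}

With this, we can say that labels vary continuously. For an agent $g$ and a label variable $p$, put
\[
\f{Cont}_g(p):=\big(p\to[E\cup\{g\}\,|\,b]\,p\big)\wedge\big(\neg p\to[E\cup\{g\}\,|\,b]\,\neg p\big).
\]

\begin{lemma}\label{lemCont}
Suppose that $\M\models\f{Grid}\wedge\f{Align}$ and that $\f{Cont}_g(p)$ holds throughout the orbit of $x$. For each $j\in\N$, there is a $g$-neighbourhood $U$ of $x$ such that, for all $y\in U$ with $y\sim x$, we have $j\in p(y)$ iff $j\in p(x)$.
\end{lemma}

\begin{proof}
Let $x'=s_N^j(x)$. There is an $(E\cup\{g\})$-open $U\ni x'$ such that $p$ has constant truth value on $\{y'\in U:y'\sim x'\}$. As $U$ is a union of orbits, $x\in U$. If $y\in U$ and $y\sim x$, then $s_N^j(y)\in U$ for the same reason, and $s_N^j(y)\sim x'$ by Lemma~\ref{lemAlign}.
\end{proof}

We are ready to prove our main embedding.

\begin{theorem}\label{thmFans}
Given $n\geq1$ and an index for a $\Sigma^1_2$ set $P\subseteq(\R\times\N)^{n+1}$, one can compute an epistemic formula $\theta_P$, whose agents depend only on $n$, which is satisfiable iff $P$ is unbounded. Moreover, if $\theta_P$ has a model with $\kappa$ points, then $P$ has an unbounded subset of size at most $\kappa$.
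\end{theorem}

\begin{proof}
Write $P$ as the projection of a $\Pi^1_1$ set $P'\subseteq(\R\times\N)^{n+1}\times\R$, and let
\[
Q=\big\{(v_0,\{k_0\},\dots,v_n,\{k_n\},w):((v_i,k_i)_{i\leq n},w)\in P'\big\}.
\]
This is a $\Pi^1_1$ set. Apply Lemma~\ref{lemWF} to it, with label variables $\f v_0,\f z_0,\dots,\f v_n,\f z_n,\f w$. Put $\f{lim}:=C_E\bigwedge_{i\leq n}\neg\f z_i$, and take new agents $u,g_0,\dots,g_n$. Let $\f{Fans}$ be the conjunction of the following, for $i\leq n$:
\begin{enumerate}[label=(F\arabic*),itemsep=0pt,leftmargin=*]
\item $[u]\f{lim}$;
\item $\f{Disc}_{g_i}(\f{lim})$ and $\dia{g_i|b}\f{lim}$;
\item $\f{Cont}_{g_i}(\f v_i)$ and $\f{lim}\to\f{Cont}_{g_i}(\f z_i)$.
\end{enumerate}
Our formula is
\[
\theta_P:=\f{lim}\wedge\dia{\{u,g_0\}|\cdots|\{u,g_n\}}\chi_Q\wedge C(\f{Ax}_Q\wedge\f{Align}\wedge\f{Fans}).
\]

\emph{From a model to an unbounded set.} Suppose that $\theta_P$ is satisfied in $\M$. By Lemma~\ref{lemRestrict}, we may assume that $\M\models\f{Ax}_Q\wedge\f{Align}\wedge\f{Fans}$. Let $P_0$ be the set of all $(v_i,k_i)_{i\leq n}$ such that some $y\in\val{\chi_Q}$ has $\f v_i(y)=v_i$ and $\f z_i(y)=\{k_i\}$ for all $i$. Then $|P_0|\leq|X|$, and $P_0\subseteq P$ by Lemma~\ref{lemWF}. Fix any $f\colon\R\to\N$; we show that $f$ does not bound $P_0$.

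Let $i\leq n$ and $x\in\val{\f{lim}}$. By (F2), $x$ has a $g_i$-neighbourhood $U$ with no other point of $\val{\f{lim}}$. Let $y\in U$ and let $U'$ be any $g_i$-neighbourhood of $y$. By (F2) again, $U\cap U'$ meets $\val{\f{lim}}$ within the $b$-cell of $y$. Hence $x\in U'$ and $x\sim y$. Since $U'$ was arbitrary, Lemma~\ref{lemCont}, applied at $y$ for every $j$, gives $\f v_i(y)=\f v_i(x)$.

Furthermore, $\f{lim}$ holds throughout the orbit of $x$, and $\f z_i(x)=\varnothing$. Applying Lemma~\ref{lemCont} at $x$ for each $j<f(\f v_i(x))$, we shrink $U$ to a $g_i$-neighbourhood $U_{i,x}$ of $x$ such that, for all $y\in U_{i,x}$,
\begin{equation}\label{eqHigh}
\text{every element of $\f z_i(y)$ is at least $f(\f v_i(y))$.}
\end{equation}

Let $W_i=\bigcup\{U_{i,x}:x\in\val{\f{lim}}\}$. This set is $g_i$-open and includes $\val{\f{lim}}$. By (F1), every superset of $\val{\f{lim}}$ is $u$-open. Thus the first two conjuncts of $\theta_P$ yield a point $y\in W_0\cap\dots\cap W_n$ satisfying $\chi_Q$. Its labels belong to $Q$, so they determine a tuple $(v_i,k_i)_{i\leq n}\in P_0$. By~\eqref{eqHigh}, $k_i\geq f(v_i)$ for all $i$, as required.

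\smallskip
\emph{From an unbounded set to a model.} For $v\in\R$, let $\bar v=(v,\varnothing,\dots,v,\varnothing,\varnothing)\in\R^{2n+3}$. Put $B=Q\cup\{\bar v:v\in\R\}$; the union is disjoint. For each $i\leq n$, partition $B$ into \emph{$i$-fans} as follows. The $i$-fan with centre $\bar v$ contains, besides its centre, the tuples of $Q$ with $v_i=v$, and such a tuple has height $k_i$.

Let $X=B\times\Z^N$. For the agents and variables of Lemma~\ref{lemWF}, let $\M$ be the disjoint sum of the models $\M_{\vec r}$ for $\vec r\in B$. By Lemma~\ref{lemRestrict}, $\M\models\f{Ax}_Q$, and $(\vec r,\vec0)$ satisfies $\chi_Q$ for all $\vec r\in Q$. Also, $\val{\f{lim}}=\{\bar v:v\in\R\}\times\Z^N$. We interpret the remaining symbols as follows.
\begin{itemize}[itemsep=0pt]
\item The $b$-cells are the sets $B\times\{\vec n\}$.
\item The hubs are the points of one chosen summand. The topology of $h_\varepsilon$ agrees with that of $e_\varepsilon$ on this summand, which is open, and all other points are isolated.
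\item The $u$-open sets are $\varnothing$ and the supersets of $\val{\f{lim}}$.
\item The topology of $g_i$ is the product of the fan topology of the $i$-fans with the discrete topology on $\Z^N$.
\end{itemize}
Then (A1)--(A3) and (F1) are immediate. For (A4), a $\{b,h_\varepsilon\}$-open set containing $(\vec r,\vec n)$ includes $B\times K$, where $K$ is the $e_\varepsilon$-cell of $\vec n$. For (F2), if $F$ is an $i$-fan with centre $\bar v$, then $F\times\{\vec n\}$ is $g_i$-open and lies within a $b$-cell. Its only point in $\val{\f{lim}}$ is $(\bar v,\vec n)$, which lies in all its non-empty $g_i$-open subsets. For (F3), note that $V\times\Z^N$ is $(E\cup\{g_i\})$-open whenever $V$ is a tail of an $i$-fan. The truth value of $\f v_i$ is constant on $V\times\{\vec n\}$, even when $V$ is the whole fan. If $V$ is a $k$-th tail with $k>n_N$, then $\f z_i$ is false on $V\times\{\vec n\}$.

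Finally, suppose that $P$ is unbounded. Let $x\in\val{\f{lim}}$, and for $i\leq n$ let $W_i$ be a $\{u,g_i\}$-open neighbourhood of $x$. Each $W_i$ contains every point $(\bar v,\vec0)$. We may thus choose $f(v)$ so large that, for all $i\leq n$, $W_i$ includes $V\times\{\vec0\}$, where $V$ is the $f(v)$-th tail of the $i$-fan with centre $\bar v$. As $f$ does not bound $P$, some $\vec r\in Q$ has $k_i\geq f(v_i)$ for all $i$. Then $(\vec r,\vec0)$ belongs to every $W_i$ and satisfies $\chi_Q$. Hence $x$ satisfies $\theta_P$.
\end{proof}

\section{Independence Results}\label{secInd}

It remains to see what unboundedness can express. We use the following theorem of Kuratowski~\cite{Kuratowski}, whose case $n=2$ underlies Sierpi\'nski's characterisation of $\sf CH$~\cite{Sierpinski}. An \emph{$i$-line} in $S^{n+1}$ is a set obtained by fixing all coordinates but the $i$-th.

\begin{theorem}[Kuratowski]\label{thmKur}
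A set $S$ has fewer than $\aleph_n$ elements iff $S^{n+1}=A_0\cup\dots\cup A_n$ for some sets such that each $A_i$ has finite intersection with every $i$-line.
\end{theorem}

Fix $n\geq1$. Suppose that for each real $t$ we are given a set $D_t\subseteq\R$ and an equivalence relation $\approx_t$ on $D_t$. A \emph{$t$-sequence} is a map $w\colon\N\to D_t$ whose values are pairwise inequivalent. For $\vec x=(x_0,\dots,x_n)$, let $\vec x_{-i}$ be the result of deleting $x_i$. Fix a computable injective coding $\ulcorner t,w,\vec y\urcorner\in\R$ of triples consisting of a real, a sequence of reals and an $n$-tuple of reals. Let $P(D,\approx)$ be the set of all $(v_i,k_i)_{i\leq n}$ for which there are $t$, $\vec x$ and $t$-sequences $w_0,\dots,w_n$ with
\[
x_i=w_i(k_i)\quad\text{and}\quad v_i=\ulcorner t,w_i,\vec x_{-i}\urcorner\qquad\text{for all $i\leq n$.}
\]

\begin{lemma}\label{lemCount}
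$P(D,\approx)$ is unbounded iff some $\approx_t$ has at least $\aleph_n$ classes.
\end{lemma}

\begin{proof}
Suppose that each $\approx_t$ has fewer than $\aleph_n$ classes, and choose covers $A_0^t,\dots,A_n^t$ of $(D_t/{\approx_t})^{n+1}$ as in Theorem~\ref{thmKur}. Let $w$ be a $t$-sequence and $\vec y\in D_t^n$. There are only finitely many $k$ such that, for some $i$, inserting $w(k)$ into $\vec y$ at position $i$ and passing to classes gives an element of $A_i^t$. Let $f(\ulcorner t,w,\vec y\urcorner)$ exceed all these $k$, and let $f$ be zero on other reals. Given an element of $P(D,\approx)$, with witnesses as above, the tuple of classes of $\vec x$ lies in some $A_i^t$. For this $i$ we have $k_i<f(v_i)$, so $f$ bounds $P(D,\approx)$.

Conversely, let $S\subseteq D_t$ consist of $\aleph_n$ pairwise inequivalent reals, and let $f\colon\R\to\N$. Let $A_i$ be the set of $\vec x\in S^{n+1}$ for which there are no $t$-sequence $w$ and $k\geq f(\ulcorner t,w,\vec x_{-i}\urcorner)$ with $w(k)=x_i$. Suppose that $A_i$ had infinitely many points on the $i$-line given by $\vec x_{-i}=\vec y$. We could then form a $t$-sequence $w$ from their $i$-th coordinates, and the point with $i$-th coordinate $w(f(\ulcorner t,w,\vec y\urcorner))$ would contradict the definition of $A_i$. So $A_i$ is finite on every $i$-line. By Theorem~\ref{thmKur}, some $\vec x\in S^{n+1}$ lies in no $A_i$. The corresponding witnesses $w_i,k_i$ give an element of $P(D,\approx)$ with $k_i\geq f(v_i)$ for all $i$.
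\end{proof}

\begin{theorem}\label{thmCH}
For each $n\geq1$ there is an epistemic formula $\theta_n$ which is satisfiable iff $2^{\aleph_0}\geq\aleph_n$, and which has no model with fewer than $\aleph_n$ points. In particular, $\theta_1$ is satisfiable but has no countable model, and
\[
\text{$\neg\theta_2$ is valid on all polytopological spaces if and only if $\sf CH$ holds.}
\]
\end{theorem}

\begin{proof}
Let $D_t=\R$ and let $\approx_t$ be equality. Then $P=P(D,\approx)$ is $\Sigma^1_1$, and we put $\theta_n=\theta_P$. The equivalence follows from Theorem~\ref{thmFans} and Lemma~\ref{lemCount}. If $P_0\subseteq P$ has size less than $\aleph_n$, then so does the set $D'$ of all values of the sequences coded in its elements. Since $P_0\subseteq P(D',=)$, Lemma~\ref{lemCount} shows that $P_0$ is bounded. The last clause of Theorem~\ref{thmFans} now gives the bound on the size of models.
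\end{proof}

By counting ordinals instead of reals, we climb above the complexity of the flat fragment.

\begin{theorem}\label{thmSigma}
Given a $\Sigma^1_3$ sentence $\sigma$, one can compute an epistemic formula which is satisfiable iff $\sigma$ is true. In particular, there is a formula which is satisfiable iff $0^\#$ exists, and a formula which is valid iff every real is constructible.
\end{theorem}

\begin{proof}
Write $\sigma$ as $\exists t\,\forall y\,\neg\pi(t,y)$, where $\pi$ is $\Pi^1_1$. There are countable linear orders $<_{t,y}$, uniformly computable from $t$ and $y$, such that $\pi(t,y)$ holds iff $<_{t,y}$ is a well-order. Let $D_t$ be the set of codes of those well-orders of $\N$ into which no $<_{t,y}$ embeds, and let $\approx_t$ be isomorphism. Membership in $D_t$ and non-isomorphism are both $\Pi^1_1$. So, taking $n=1$, the set $P(D,\approx)$ is $\Sigma^1_2$, uniformly in $\sigma$.

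If no $y$ satisfies $\pi(t,y)$, then $D_t$ contains codes for all well-orders of $\N$, and $\approx_t$ has $\aleph_1$ classes. If some $y$ does, then all order types in $D_t$ are smaller than that of $<_{t,y}$, and there are countably many classes. Theorem~\ref{thmFans} and Lemma~\ref{lemCount} give the required formula. For the examples, both `$0^\#$ exists' and `some real is not constructible' are equivalent to $\Sigma^1_3$ sentences~\cite[\S\S13--14]{Kanamori}.
\end{proof}

In the constructible universe the complexity is higher still. The proof uses the classical pressing-down argument for ladder systems.

\begin{theorem}\label{thmL}
If $V=L$, then truth in second-order arithmetic is many-one reducible to satisfiability of epistemic formulas. Hence, under this assumption, the set of valid epistemic formulas is not definable in second-order arithmetic.
\end{theorem}

\begin{proof}
Given a sentence $\sigma$, let $S$ be the set of countable limit ordinals $\xi>\omega$ such that $\sigma$ holds when its real quantifiers are restricted to $L_\xi$. All reals lie in $L_{\omega_1}$, and $L_\xi\prec L_{\omega_1}$ for a club of $\xi<\omega_1$. So $S$ is stationary iff $\sigma$ is true.

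For $\xi\in S$, let $r_\xi$ be the $<_L$-least code of a well-order of $\N$ of type $\xi$, and let $\lambda_\xi$ be the $<_L$-least strictly increasing $\omega$-sequence cofinal in $\xi$. Put
\[
P=\big\{((r_\xi,k),(r_\eta,k')):\xi,\eta\in S,\ \xi\neq\eta,\ \lambda_\xi(k)=\lambda_\eta(k')\big\}.
\]
This set is $\Sigma_1$-definable without parameters over $L_{\omega_1}$, the set of hereditarily countable sets. It is therefore $\Sigma^1_2$~\cite[Chapter 25]{Jech}, uniformly in $\sigma$. By Theorem~\ref{thmFans}, it suffices to show that $P$ is unbounded iff $S$ is stationary.

If $S$ is stationary and $f\colon\R\to\N$, then by Fodor's lemma the regressive map $\xi\mapsto\lambda_\xi(f(r_\xi))$ takes some value twice. Hence $f$ does not bound $P$.

Otherwise, let $K\ni0$ be a club disjoint from $S$. For each $\gamma\in K$, enumerate in order type at most $\omega$ the elements of $S$ between $\gamma$ and the next element of $K$. For each such $\xi$, choose $f(r_\xi)$ so that, whenever $k\geq f(r_\xi)$, the ordinal $\lambda_\xi(k)$ exceeds $\gamma$ and is not a value of $\lambda_\eta$ for any $\eta$ enumerated earlier. This is possible because distinct sequences $\lambda_\xi,\lambda_\eta$ share only finitely many values. The sets $\{\lambda_\xi(k):k\geq f(r_\xi)\}$ are then pairwise disjoint, so $f$, extended arbitrarily, bounds $P$.

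The last assertion follows from Tarski's theorem on the undefinability of truth.
\end{proof}

The equivalences in Theorems~\ref{thmCH} and~\ref{thmSigma} are theorems of $\sf ZFC$. In this form, they cannot be obtained with flat formulas, nor with satisfiability and validity interchanged.

\begin{corollary}
Suppose that $\sf ZFC$ is consistent.
\begin{enumerate}[itemsep=0pt]
\item The validity of $\neg\theta_2$ is independent of $\sf ZFC$.
\item There is no flat formula whose validity is provably equivalent to $\sf CH$.
\item There is no formula of $\mathcal L^*_\cap$ whose satisfiability is provably equivalent to $\sf CH$, or to the $\Pi^1_3$ sentence `every real is constructible'.
\end{enumerate}
\end{corollary}

\begin{proof}
Start with a model of $V=L$ and add $\aleph_2$ random reals. Both $\sf CH$ and `every real is constructible' hold in the ground model and fail in the extension. The three items then follow from Theorem~\ref{thmCH}, Theorem~\ref{thmUpper} with Shoenfield absoluteness, and Theorem~\ref{thmRandom}, respectively.
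\end{proof}

\section{Concluding remarks}

We have seen that adding distributed knowledge to polytopological $\sf PDL$ has two distinct effects over derivative spaces. Joins of individual agents make validity $\Pi^1_2$-complete, so that no recursive axiomatisation exists, although countable models still suffice. Joins of common knowledge destroy the countable model property and make validity sensitive to cardinal arithmetic and to $0^\#$. Neither effect requires sequential composition, and the derivative is only ever applied to individual agents.

Our formulas force topologies that are not $T_0$, as does the formula $\f{Two}$ on which they are based. The proofs therefore say nothing about closure spaces or $T_D$ spaces, and it would be interesting to know which separation axioms restore absoluteness. We have also made no attempt to minimise the number of agents. Apart from the formulas $\theta_n$ with $n>2$, our results use at most $2^{N+1}+8$ of them, and we do not know whether two suffice.

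Finally, satisfiability for $\mathcal L^*_\cap$ is always $\Sigma^1_3$-hard, and under $V=L$ it lies outside the analytical hierarchy. We leave open whether it can consistently lie inside that hierarchy, and whether $\sf ZFC$ proves that every satisfiable formula has a model with at most $2^{\aleph_0}$ points.

\end{document}
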